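# Best linear unbiased estimation of quantile-distribution functions, with application to the flattened generalised logistic distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a quantile function is linear in its parameters, the order statistics follow a linear model. We ask whether this model has a best linear unbiased estimator (BLUE). For square-integrable, twice continuously differentiable bases satisfying a finite-information condition, we prove a converse to Lloyd's theorem: a BLUE exists for infinitely many sample sizes only if there is no shape parameter. The same holds for asymptotically efficient linear estimators. For the flattened generalised logistic distribution with nonnegative coefficients, we then study the worst-case ratio between the variance of a linear unbiased estimator and that of the locally best one. For a tail coefficient, the smallest possible ratio is asymptotic to $\sqrt{n/24}$, against about $1.32\,n$ for least squares. For the whole parameter vector, the respective orders are $\sqrt n\log n$ and $n\log^2 n$.

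**Keywords** Order statistics · Gauss–Markov theorem · Minimax efficiency

## 1 Introduction

Linear combinations of a few basis functions give flexible models for a quantile function (Gilchrist 2000; Karvanen 2006). An example is the flattened generalised logistic distribution (*fgld*) of Chakrabarty and Sharma (2021). Redivo et al. (2023) observed that the expected order statistics of such a model are linear in its parameters. They obtained an unbiased least squares estimator and built a test and a classifier on it. They also noted that the Gauss–Markov theorem does not apply, since order statistics are correlated.

Correlation alone does not rule out a best linear unbiased estimator (BLUE). Lloyd (1952) constructed one for location-scale families by generalised least squares. In regular families of that kind, linear functions of order statistics even attain the Cramér–Rao bound asymptotically (Chernoff et al. 1967). Within the same setting, Bondesson (1976) characterised when the sample mean is the BLUE, and Adjieteh and Brazauskas (2024) compared ordinary and generalised least squares on selected quantiles.

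With shape parameters, optimal weights are known at each fixed parameter value. LaRiccia and Wehrly (1985) and Peng et al. (2023) give them for finitely many sample quantiles. Alvarez et al. (2025) and Alvarez and Orestes (2026) use optimally weighted L-moments. The weight matrices depend on the unknown distribution and are estimated from the data. This dependence does not settle whether a BLUE exists, because different weight matrices can give the same estimator (Kruskal 1968). To our knowledge, the existence question has not been studied.

We show that, under mild conditions, Lloyd's families are the only linear quantile families with a BLUE in large samples, or even with an asymptotically efficient linear estimator. We then measure the unavoidable loss for the *fgld* with nonnegative coefficients. The criterion is worst-case relative efficiency, as used for location estimation by Gastwirth (1966) and Birnbaum and Laska (1967). We find the sharp asymptotic constant for a tail coefficient and the exact order for the whole parameter vector.

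Section 2 contains the general result and Sect. 3 treats the *fgld*. Limitations are discussed in Sect. 4. Proofs are collected in the Appendix.

## 2 Linear estimation of quantile-based distributions

For $\theta\in\mathbb R^p$ and $0<u<1$, write
$$Q_\theta(u)=\theta^\top h(u),\qquad q_\theta(u)=\theta^\top h'(u).$$
Throughout this section we assume the following.

**(A1)** The components of $h$ are linearly independent, square integrable and twice continuously differentiable on $(0,1)$. The parameter set $\Theta$ is open and nonempty, and $q_\theta>0$ on $(0,1)$ for $\theta\in\Theta$.

### 2.1 Locally best estimation

An ordered IID sample can be written as $X_{(i)}=Q_\theta(U_{(i)})$, with $U_1,\dots,U_n$ independent and uniform. Its mean vector is $B\theta$, where the rows of $B$ are
$$b_i^\top=\int_0^1 h(u)^\top\beta_{i}(u)\,du$$
and $\beta_i$ is the $\mathrm{Beta}(i,n-i+1)$ density. These densities span the polynomials of degree less than $n$. No nonzero integrable function is orthogonal to all polynomials, so $B$ has rank $p$ for all large $n$. We consider only such $n$. The covariance matrix $\Sigma_\theta$ of the ordered sample is positive definite.

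An estimator is *linear* if it equals $CX_{(\cdot)}$ for a nonrandom matrix $C$, which may depend on $n$. It is unbiased for $\theta$ when $CB=I$. At a given $\theta$, the smallest covariance matrix of such an estimator, in the positive semidefinite order $\preceq$, is
$$V_n(\theta)=(B^\top\Sigma_\theta^{-1}B)^{-1}.$$
A *BLUE* is a single linear unbiased estimator that attains $V_n(\theta)$ at every $\theta\in\Theta$.

To a linear statistic $T=\sum_i c_iX_{(i)}$ we attach the *weight polynomial* $J=\sum_i c_i\beta_i$, so that $E_\theta T=\int JQ_\theta$. Let $P_\theta J$ be the primitive of $Jq_\theta$ with integral zero. It is square integrable for $\theta\in\Theta$, since $J$ is bounded and $Q_\theta$ is monotone. By linearity in $\theta$, it is square integrable for every $\theta\in\mathbb R^p$. For vector statistics these definitions apply componentwise.

### 2.2 Asymptotic results

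Differentiating the identity $F(Q_\theta(u);\theta)=u$ shows that the score in direction $\eta$, evaluated at $x=Q_\theta(u)$, is
$$s_\eta(u)=-(Q_\eta/q_\theta)'(u).$$
Put $I_\theta(\eta)=\int s_\eta^2$ if $Q_\eta/q_\theta$ tends to zero at both endpoints, and $I_\theta(\eta)=\infty$ otherwise. This is the form of the Fisher information that appears in Parzen (1979). The first lemma is a version of the classical efficiency bound in which the information may be infinite.

**Lemma 1** *Assume (A1) and let $\theta\in\Theta$. Then $nV_n(\theta)\to V(\theta)$, where*
$$\lambda^\top V(\theta)\lambda=\sup_{\eta\ne0}\frac{(\lambda^\top\eta)^2}{I_\theta(\eta)}.\tag{1}$$
*The vector function $\ell_\theta=-(V(\theta)h/q_\theta)'$ has integral zero and satisfies*
$$V(\theta)=\int_0^1\ell_\theta\ell_\theta^\top,\qquad V(\theta)h(u)=-q_\theta(u)\int_0^u\ell_\theta.\tag{2}$$
*If a linear statistic $T$ with weight polynomial $J$ is unbiased for $\lambda^\top\theta$, then*
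$$n\operatorname{Var}_\theta T\ \ge\ \lambda^\top V(\theta)\lambda+\|P_\theta J-\lambda^\top\ell_\theta\|_{L^2}^2.\tag{3}$$

When all directions have finite information, $V(\theta)$ is the inverse information matrix. We need only one such direction.

**(A2)** There are $\theta^*\in\Theta$ and $\eta^*\in\mathbb R^p$ such that $I_{\theta^*}(\eta^*)<\infty$ and $Q_{\eta^*}$ does not vanish identically on any interval.

For instance, (A2) holds if the family has a location parameter with finite information.

**Theorem 1** *Under (A1) and (A2), the following statements are equivalent.*

1. *The functions $q_\theta$, $\theta\in\Theta$, are all proportional. That is, the distributions differ only in location and scale.*
2. *A BLUE exists for all large $n$.*
3. *A BLUE exists for infinitely many $n$.*
4. *Along some sequence of sample sizes, there are linear unbiased estimators $\tilde\theta_n$ with $n\operatorname{Var}_\theta\tilde\theta_n\to V(\theta)$ for every $\theta\in\Theta$.*

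*In particular, all four statements fail when $p\ge3$.*

The idea of the proof is that statement 4 turns (2) into a polynomial identity in $\theta$. That identity can be evaluated outside $\Theta$, at values where $q_\theta$ has a zero.

Allowing bias does not help. Suppose that $n$ times the mean squared error matrix of $C_nX_{(\cdot)}$ tends to $V(\theta)$ on $\Theta$. Then $C_nB\to I$, and $(C_nB)^{-1}C_nX_{(\cdot)}$ satisfies statement 4.

### 2.3 Two examples

The *fgld* has quantile function
$$Q_\theta(u)=\theta_0+\theta_1u+\theta_2\log u-\theta_3\log(1-u).\tag{4}$$
On an open set of valid parameters, the polynomial $u(1-u)q_\theta(u)$ is positive on $[0,1]$. Thus $1/q_\theta$ is smooth on $[0,1]$ and vanishes at the endpoints, and (A2) holds with $Q_{\eta^*}=1$.

The *quad* model of Redivo et al. (2023) has $Q_\theta(u)=\theta_0+\theta_1u+\theta_2u^2$. Its support depends on $\theta$, but (A2) still holds with $Q_{\eta^*}=u(1-u)$.

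Hence neither model has an asymptotically efficient linear estimator on any open parameter set, however small. This covers least squares with arbitrary fixed weights, as well as L-moment matching.

## 3 Application to the flattened generalised logistic distribution

Consider (4) with $n\ge4$ on the set
$$\Theta_+=\{\theta:\ \theta_1,\theta_2,\theta_3\ge0,\ \theta_1+\theta_2+\theta_3>0\}.$$
If $T$ is a linear unbiased estimator of $\lambda^\top\theta$, with $\lambda\neq0$, its *worst-case variance ratio* is
$$R_n(T)=\sup_{\theta\in\Theta_+}\frac{\operatorname{Var}_\theta T}{\lambda^\top V_n(\theta)\lambda}.$$
By continuity, the supremum over the interior of $\Theta_+$ is the same. For an estimator of the whole vector, put $R_n(\tilde\theta)=\sup_{\lambda\ne0}R_n(\lambda^\top\tilde\theta)$. A BLUE would have ratio one. The least squares estimator is denoted by $\hat\theta=(B^\top B)^{-1}B^\top X_{(\cdot)}$.

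### 3.1 Reduction to three distributions

The next inequality holds for every sample size and for weights of arbitrary sign.

**Lemma 2** *Let $f$ and $g$ be square integrable on $(0,1)$, with positive continuous derivatives. Put $\rho=g'/f'$ and $y(u)=u/(1-u)$. If $y\rho$ and $y/\rho$ are nondecreasing, then for all real $c_1,\dots,c_n$,*
$$\operatorname{Cov}\Big(\sum_ic_if(U_{(i)}),\ \sum_ic_ig(U_{(i)})\Big)\ge0.$$

For $j=1,2,3$, let $e_j$ be the parameter with $\theta_j=1$ and all other entries zero. These are the uniform, reflected exponential and exponential distributions. Write $\sigma_j^2=\operatorname{Var}_{e_j}T$ and $v_j=\lambda^\top V_n(e_j)\lambda$.

**Lemma 3** *Every linear statistic $T$ has $\sigma_1\le\min(\sigma_2,\sigma_3)$. For $\theta\in\Theta_+$ and $\tau=\theta_1+\theta_3$,*
$$\theta_2^2\sigma_2^2+\tau^2\sigma_1^2\ \le\ \operatorname{Var}_\theta T\ \le\ (\theta_2\sigma_2+\tau\sigma_3)^2.\tag{5}$$
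*If $T$ is unbiased for $\lambda^\top\theta$, with $\lambda\ne0$, then*
$$\max_j\sigma_j^2/v_j\ \le\ R_n(T)\ \le\ 3\max_j\sigma_j^2/v_j.\tag{6}$$

### 3.2 Estimation of a tail coefficient

We treat $\theta_2$; the results for $\theta_3$ follow by reflecting the sample. The spacings $D_i=X_{(i+1)}-X_{(i)}$ have means
$$E_\theta D_i=\frac{\theta_1}{n+1}+\frac{\theta_2}{i}+\frac{\theta_3}{n-i},\qquad i=1,\dots,n-1.\tag{7}$$
Let $T_\gamma$ be the estimator of $\theta_2$ obtained by fitting (7) by weighted least squares, with weights
$$w_i(\gamma)=\Big\{\frac1{i^2}+\frac{\gamma^2}{(n-i)^2}\Big\}^{-1}.$$

**Lemma 4** *Every linear unbiased estimator of $\theta_2$ satisfies*
$$\sigma_1\sigma_2\ge\frac1{\pi(n+2)}.\tag{8}$$
*The locally best variances for $\theta_2$ satisfy $v_1\sim v_3\sim6/(\pi^2n^2)$ and $v_2\sim4/n$. If $\gamma/\log^2n\to\infty$ and $\gamma/n\to0$, then $T_\gamma$ has*
$$\sigma_2^2\sim\frac{\gamma}{\pi n},\qquad\sigma_3^2\sim\frac1{\pi n\gamma}.\tag{9}$$

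To describe least squares, put $z=\pi^2/6-1$ and
$$G=\begin{pmatrix}1/12&1/4&1/4\\1/4&1&z\\1/4&z&1\end{pmatrix},\qquad\chi(u)=\begin{pmatrix}u(1-u)/2\\-u\log u\\-(1-u)\log(1-u)\end{pmatrix}.$$
Let $A(u)$ be the second entry of $G^{-1}\chi(u)$, and let
$$K=\int_0^1\frac{A(u)^2}{(1-u)^2}\,du\approx0.801.$$

**Lemma 5** *Each component of $\hat\theta$ has variance $O(1/n)$ at $e_1$, $e_2$ and $e_3$. Moreover, $n\operatorname{Var}_{e_3}\hat\theta_2\to K$.*

**Theorem 2** *For the* fgld *on $\Theta_+$, as $n\to\infty$,*
$$\inf_TR_n(T)\sim\sqrt{\frac n{24}},$$
*where the infimum is over all linear unbiased estimators of $\theta_2$. It is attained asymptotically by $T_\gamma$ with $\gamma=\pi\sqrt{2n/3}$. For least squares,*
$$R_n(\hat\theta_2)\sim\frac{\pi^2K}6\,n\approx1.32\,n.$$

The minimax estimator pays for its protection: at a fixed $\theta$ with $\theta_2>0$, its variance has order $n^{-1/2}$. Some such loss is unavoidable. If a linear unbiased estimator of $\theta_2$ has variance $O(1/n)$ at one such point, then (5) and (8) force $\sigma_1^2$ to be at least of order $1/n$. Its worst-case ratio is then at least of order $n$, like that of least squares.

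### 3.3 Estimation of the whole parameter vector

We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from zero and infinity.

**Theorem 3** *For the* fgld *on $\Theta_+$, as $n\to\infty$,*
$$\inf_{\tilde\theta}R_n(\tilde\theta)\asymp\sqrt n\,\log n,\qquad R_n(\hat\theta)\asymp n\log^2n,$$
*where the infimum is over all linear unbiased estimators of $\theta$.*

Both lower bounds come from estimating the expected sample minimum. The proof constructs an explicit estimator with the optimal order.

## 4 Concluding remarks

A linear quantile function always gives a linear model for the order statistics. Under (A1) and (A2), that model has a Gauss–Markov theorem in large samples only in the location-scale case. For the *fgld* with nonnegative coefficients, the worst-case efficiency of every linear unbiased estimator of the parameter vector tends to zero. Procedures with estimated weights, such as that of Alvarez and Orestes (2026), are not linear and are not subject to these bounds. Theorem 1 shows that, once there is a shape parameter, no fixed choice of weights achieves full efficiency.

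Three questions remain. We do not know whether (A2) can be removed from the equivalence of statements 1–3 in Theorem 1. We have not determined the constants in Theorem 3. Finally, (4) is also a valid quantile function for some negative values of $\theta_1$. Our lower bounds on $R_n$ persist on that larger parameter set, but the upper bounds are proved only on $\Theta_+$.

## Appendix

Throughout, $L=\log n$ and $H_k=\sum_{i\le k}1/i$. We use the following classical results.

- **Projection** (Hájek 1968). A square-integrable symmetric function $T$ of $n$ IID variables $U_i$ satisfies $\operatorname{Var}T\ge n\operatorname{Var}E(T\mid U_1)$.
- **U-statistics** (Hoeffding 1948). If $T_n$ is the average of a square-integrable symmetric statistic $T_k$ over all subsamples of fixed size $k$, then $n\operatorname{Var}T_n\to k^2\operatorname{Var}E(T_k\mid U_1)$.
- **Exponential spacings** (Rényi 1953). At $e_3$, the variables $nX_{(1)}$ and $(n-i)D_i$ are independent standard exponentials. At $e_2$, the same holds for $-nX_{(n)}$ and $iD_i$.
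- **Carlson's inequality** (Carlson 1934). For real $x_i$, $(\sum_{i\ge1}x_i)^4\le\pi^2(\sum x_i^2)(\sum i^2x_i^2)$.

### Proof of Lemma 1

We first compute the projection of $T=\sum c_iX_{(i)}$, as in Stigler (1969). With $U_2,\dots,U_n$ fixed, $T$ is locally absolutely continuous in $u=U_1$. Its derivative is $c_iq_\theta(u)$ when $u$ has rank $i$, and this event has probability $\beta_i(u)/n$. Therefore
$$E(T\mid U_1=u)-ET=\frac1nP_\theta J(u),\qquad n\operatorname{Var}_\theta T\ge\|P_\theta J\|^2.\tag{10}$$

Let $L_0^2$ be the space of square-integrable functions with integral zero. For $s\in L_0^2$, put $S(u)=\int_0^us=-\int_u^1s$. Since $\int|Q_\theta-Q_\theta(1/2)|\,|s|<\infty$, Fubini's theorem applies on each half of $(0,1)$. It shows that $q_\theta S$ is integrable and that, for every polynomial $J$,
$$\langle P_\theta J,s\rangle=-\int_0^1Jq_\theta S.\tag{11}$$

Let $\mathcal Z$ be the space of polynomials with $\int Jh=0$. The functional (11) vanishes on $\mathcal Z$ exactly when it is a linear combination of the functionals $J\mapsto\int Jh_j$. This means that $-q_\theta S=Q_\eta$ for some $\eta$. Hence the orthogonal complement of $P_\theta\mathcal Z$ in $L_0^2$ is
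$$\mathcal S=\{s_\eta:I_\theta(\eta)<\infty\}.$$

Suppose that $\int Jh=\lambda$. By (11), $\langle P_\theta J,s_\eta\rangle=\lambda^\top\eta$ whenever $I_\theta(\eta)<\infty$. So the projection of $P_\theta J$ on $\mathcal S$ depends only on $\lambda$, and does so linearly. Write it as $s_{V\lambda}$, with $I_\theta(V\lambda)<\infty$. This defines a matrix $V=V(\theta)$ with
$$\mu^\top V\lambda=\langle s_{V\mu},s_{V\lambda}\rangle .$$
Thus $V$ is symmetric and $s_{V\lambda}=\lambda^\top\ell_\theta$. The identities (2) follow, and the Cauchy–Schwarz inequality gives (1). Pythagoras' theorem and (10) give (3), and in particular $nV_n(\theta)\succeq V(\theta)$.

Finally, $P_\theta J-\lambda^\top\ell_\theta$ lies in $\mathcal S^\perp$, which is the closure of $P_\theta\mathcal Z$. By adding an element of $\mathcal Z$ to $J$, we can arrange that $\|P_\theta J\|^2\le\lambda^\top V\lambda+\varepsilon$. For a fixed $k>\deg J$, the polynomial $J$ is the weight polynomial of a linear statistic of $k$ observations. The average of that statistic over subsamples is linear in $X_{(\cdot)}$ and unbiased for $\lambda^\top\theta$. By Hoeffding's result and (10), $n$ times its variance tends to $\|P_\theta J\|^2$. Since $\varepsilon$ is arbitrary, $nV_n(\theta)\to V(\theta)$. ∎

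### Proof of Theorem 1

Under statement 1, the matrices $\Sigma_\theta$ are proportional. The generalised least squares estimator then does not depend on $\theta$, which is Lloyd's argument for statement 2. Clearly 2 implies 3, and 3 implies 4 by Lemma 1. It remains to show that 4 implies 1.

*Step 1: extension outside $\Theta$.* Let $J_n$ be the vector of weight polynomials of $\tilde\theta_n$. By (3), $P_\theta J_n\to\ell_\theta$ in $L^2$ for every $\theta\in\Theta$. The left side is linear in $\theta$, and $\Theta$ spans $\mathbb R^p$. So the limit exists for every $\theta\in\mathbb R^p$ and is linear in $\theta$. We keep the notation $\ell_\theta$ for it. By (2), for $\theta\in\Theta$,
$$\Big(\int_0^1\ell_\theta\ell_\theta^\top\Big)h(u)=-q_\theta(u)\int_0^u\ell_\theta.$$
For fixed $u$, both sides are polynomials in $\theta$, so the identity holds on $\mathbb R^p$. Multiplying by $h(u)^\top$, we obtain
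$$q_\theta(u)=0\quad\Longrightarrow\quad h(u)^\top\ell_\theta=0\ \text{ in }L^2.\tag{12}$$

*Step 2: localisation.* Put $r=h'/q_{\theta^*}$. This is a $C^1$ vector function with $q_\theta=(\theta^\top r)q_{\theta^*}$ and $\theta^{*\top}r=1$. Let $\varphi$ be a $C^1$ function with compact support in $(0,1)$. Integration by parts gives
$$\int\varphi'P_\theta J_n=-\int\varphi\,(\theta^\top r)\,J_nq_{\theta^*}=\int(\varphi\,\theta^\top r)'P_{\theta^*}J_n.$$
In the limit, for every $\theta\in\mathbb R^p$,
$$\int\varphi'\ell_\theta=\int(\varphi\,\theta^\top r)'\ell_{\theta^*}.\tag{13}$$

For each $u$, let $f_u$ be the function $h(u)^\top\ell_{\theta^*}(\cdot)$, and let $f_u'$ be its distributional derivative. We claim that
$$\operatorname{supp}f_u'\subseteq\{v:r(v)=r(u)\}.\tag{14}$$
Suppose that $r(v)\ne r(u)$. These vectors are not proportional, because $\theta^{*\top}r=1$. We can therefore choose $\theta$ with $\theta^\top r(u)=0$ and $\theta^\top r\ne0$ on an open interval $N$ containing $v$. By (12) and (13), $\int(\varphi\,\theta^\top r)'f_u=0$ for all $\varphi$. Every test function supported in $N$ has the form $\varphi\,\theta^\top r$. Hence $f_u'$ vanishes on $N$, which proves (14).

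*Step 3: dimension count.* If $Q_{\eta^*}(u)\ne0$, then (1) and (2) give
$$\|f_u\|^2=h(u)^\top V(\theta^*)h(u)\ge Q_{\eta^*}(u)^2/I_{\theta^*}(\eta^*)>0.$$
Since $f_u$ has integral zero, it follows that $f_u'\ne0$. All the $f_u'$ lie in a space of dimension at most $p$, and nonzero distributions with pairwise disjoint supports are linearly independent. By (14), $r$ takes at most $p$ values on $\{Q_{\eta^*}\ne0\}$. This set is dense by (A2). Being continuous, $r$ takes at most $p$ values on $(0,1)$, and so it is constant. This is statement 1.

In that case every $Q_\theta$ lies in the span of $1$ and $Q_{\theta^*}$, so $p\le2$. ∎

### Proof of Lemma 2

Replace the arguments of $f$ and $g$ by their nearest points in $[\varepsilon,1-\varepsilon]$. The two statistics then converge in $L^2$ to the original ones as $\varepsilon\to0$, so it suffices to treat the modified versions. Up to additive constants, these are
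$$\int_\varepsilon^{1-\varepsilon}Wf'\quad\text{and}\quad\int_\varepsilon^{1-\varepsilon}Wg',\qquad\text{where }W(u)=\sum_ic_i\mathbf 1\{U_{(i)}>u\}.$$

The variable $W(u)$ is a symmetric function of the independent two-valued variables
$$Z_j(u)=\frac{\mathbf 1\{U_j\le u\}-u}{\sqrt{u(1-u)}}.$$
It therefore has an orthogonal expansion $W(u)=\sum_{M\subseteq\{1,\dots,n\}}\alpha_{|M|}(u)\prod_{j\in M}Z_j(u)$, with continuous coefficients. For $u\le v$ we have $EZ_j(u)Z_j(v)=\{y(u)/y(v)\}^{1/2}$. Hence
$$\operatorname{Cov}\{W(u),W(v)\}=\sum_{k=1}^n\binom nk\alpha_k(u)\alpha_k(v)\Big\{\frac{y(u)}{y(v)}\Big\}^{k/2}.$$

After symmetrising in $u$ and $v$, the required covariance equals
$$\frac12\sum_{k=1}^n\binom nk\iint_{[\varepsilon,1-\varepsilon]^2}(\alpha_kf')(u)\,(\alpha_kf')(v)\,\kappa_k(u,v)\,du\,dv,$$
where $\kappa_k$ is symmetric and equals $\{y(u)/y(v)\}^{k/2}\{\rho(u)+\rho(v)\}$ for $u\le v$. The positive functions $a=y^k\rho$ and $b=y^k/\rho$ are nondecreasing, so
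$$\kappa_k(u,v)=\frac{\min\{a(u),a(v)\}+\rho(u)\rho(v)\min\{b(u),b(v)\}}{\{y(u)y(v)\}^{k/2}}.$$
The Brownian covariance $\min(s,t)$ is positive semidefinite, and hence so is $\kappa_k$. Every term of the sum is therefore nonnegative. ∎

### Proof of Lemma 3

Let $h_1=u$, $h_2=\log u$ and $h_3=-\log(1-u)$, and put $Y_j=\sum_ic_ih_j(U_{(i)})$. Then $T$ differs from $\sum_{j=1}^3\theta_jY_j$ by a constant.

Lemma 2 applies to the pairs $(h_1,h_2)$, $(h_1,h_3)$ and $(h_2,h_3)$, for which $\rho$ is $1/u$, $1/(1-u)$ and $y$. So the $Y_j$ are nonnegatively correlated. It also applies to $(h_1,h_2-h_1)$ and $(h_1,h_3-h_1)$, for which $\rho$ is $1/y$ and $y$. Thus, for $j=2,3$,
$$\operatorname{Cov}(Y_1,Y_j)\ge\sigma_1^2,\qquad\text{and consequently}\qquad\sigma_j\ge\sigma_1.$$
Expanding the variance gives the lower bound in (5). Minkowski's inequality gives the upper bound.

We also have
$$\sum_j\theta_j^2\sigma_j^2\le\operatorname{Var}_\theta T\le3\sum_j\theta_j^2\sigma_j^2.$$
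Minimising the first inequality over unbiased estimators gives $\lambda^\top V_n(\theta)\lambda\ge\sum_j\theta_j^2v_j$. This proves the upper bound in (6). The lower bound holds because $e_j\in\Theta_+$. ∎

### Proof of Lemma 4

The coefficients of a linear unbiased estimator of $\theta_2$ sum to zero. By (7), these estimators are exactly the statistics $\sum_{i<n}a_iD_i$ with
$$\sum a_i=0,\qquad\sum\frac{a_i}i=1,\qquad\sum\frac{a_i}{n-i}=0.\tag{15}$$
Uniform spacings have covariances $\{(n+1)\delta_{ij}-1\}/\{(n+1)^2(n+2)\}$. Together with Rényi's representation, this gives
$$\sigma_1^2=\frac{\sum a_i^2}{(n+1)(n+2)},\qquad\sigma_2^2=\sum\frac{a_i^2}{i^2},\qquad\sigma_3^2=\sum\frac{a_i^2}{(n-i)^2}.\tag{16}$$
Carlson's inequality with $x_i=a_i/i$ now yields (8).

Let $x^{(1)},x^{(2)},x^{(3)}$ be the vectors with entries $1$, $1/i$ and $1/(n-i)$. Given positive weights $w_i$, use the inner product $\sum w_is_it_i$, and let $d$ be the distance of $x^{(2)}$ from the span of $x^{(1)}$ and $x^{(3)}$. The substitution $a_i=w_it_i$ shows that the minimum of $\sum a_i^2/w_i$ under (15) is $d^{-2}$. It is attained by weighted least squares.

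The inner products $S_{jk}$ of the three vectors are as follows. Entries without an $O$ symbol are asymptotic equivalents.

| $w_i$ | $S_{11}$ | $S_{22}$ | $S_{33}$ | $S_{12}$ | $S_{23}$ | $S_{13}$ |
|---|---|---|---|---|---|---|
| $1$ | $n$ | $\pi^2/6$ | $\pi^2/6$ | $O(L)$ | $O(L/n)$ | $O(L)$ |
| $i^2$ | $n^3/3$ | $n$ | $\pi^2n^2/6$ | $n^2/2$ | $O(nL)$ | $O(n^2L)$ |
| $(n-i)^2$ | $n^3/3$ | $\pi^2n^2/6$ | $n$ | $O(n^2L)$ | $O(nL)$ | $n^2/2$ |
| $\gamma^2w_i(\gamma)$ | $n^3/3$ | $\pi n\gamma/2$ | $n$ | $O(n^2L)$ | $O(nL)$ | $n^2/2$ |

The first three rows are elementary sums. In the fourth, $\gamma^2w_i(\gamma)/(n-i)^2$ is at most one, and it tends to one uniformly for $i\ge\varepsilon n$. This gives every entry except $S_{22}$. For that entry, comparison of a monotone sum with its integral gives
$$\frac{S_{22}}{\gamma^2}=\sum_{i<n}\frac1{1+\gamma^2y(i/n)^2}=\frac n\gamma\int_0^\infty\frac{dt}{(1+t^2)(1+t/\gamma)^2}+O(1)\sim\frac{\pi n}{2\gamma}.$$

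In rows one, three and four, the cosines between $x^{(2)}$ and the other two vectors tend to zero. In row four they are $O(L/\sqrt\gamma)$. The cosine between $x^{(1)}$ and $x^{(3)}$ tends to $0$ or $\sqrt3/2$. Hence $d^2\sim S_{22}$ in these rows.

In row two, $x^{(3)}$ is asymptotically orthogonal to the other two vectors, whose cosine tends to $\sqrt3/2$. Hence $d^2\sim n/4$. With (16), the first three rows give the stated equivalents for $v_1$, $v_2$ and $v_3$.

The fourth row shows that $T_\gamma$ has $\sigma_2^2+\gamma^2\sigma_3^2\sim2\gamma/(\pi n)$. On the other hand, $2\gamma\sigma_2\sigma_3\ge2\gamma/\{\pi(n+2)\}$ by (8) and $\sigma_3\ge\sigma_1$. Therefore $(\sigma_2-\gamma\sigma_3)^2=o(\gamma/n)$, and (9) follows. ∎

### Proof of Lemma 5

The rows of $B$ are
$$b_i^\top=(1,b_{i1},b_{i2},b_{i3})=\Big(1,\ \frac i{n+1},\ H_{i-1}-H_n,\ H_n-H_{n-i}\Big)$$
(Redivo et al. 2023, Lemma 2). Centre the last three columns by putting $\bar b_i=(b_{i1}-\tfrac12,\ b_{i2}+1,\ b_{i3}-1)^\top$. The matrix $G_n=n^{-1}\sum\bar b_i\bar b_i^\top$ tends to the covariance matrix of $(U,\log U,-\log(1-U))$, which is $G$. Here dominated convergence applies because $|b_{i2}|\le1+\log(n/i)$ and $b_{i3}=-b_{n+1-i,2}$.

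Summation by parts gives $(\hat\theta_1,\hat\theta_2,\hat\theta_3)^\top=G_n^{-1}\sum_{i<n}\chi_{in}D_i$, where
$$\chi_{in}=\frac1n\sum_{l>i}\bar b_l=\Big(\frac{i(n-i)}{2n(n+1)},\ \frac in(H_n-H_i),\ \frac{n-i}n(H_n-H_{n-i})\Big)^\top.$$
Componentwise, $0\le\chi_{in}\le\chi(i/n)$, and $\chi_{in}\to\chi(u)$ when $i/n\to u\in(0,1)$. Both $\chi(u)/u$ and $\chi(u)/(1-u)$ are $O(1+|\log u|+|\log(1-u)|)$.

By Rényi's representation and dominated convergence, $n$ times the covariance matrix of $(\hat\theta_1,\hat\theta_2,\hat\theta_3)$ tends to
$$G^{-1}\Big(\int_0^1\frac{\chi\chi^\top}{u^2}\,du\Big)G^{-1}\ \text{ at }e_2,\qquad G^{-1}\Big(\int_0^1\frac{\chi\chi^\top}{(1-u)^2}\,du\Big)G^{-1}\ \text{ at }e_3.$$
The middle diagonal entry of the second matrix is $K$. The remaining claims follow from $\sigma_1\le\sigma_3$ and $\hat\theta_0=\bar X-\hat\theta_1/2+\hat\theta_2-\hat\theta_3$. ∎

### Proof of Theorem 2

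By Lemma 4, every linear unbiased estimator $T$ of $\theta_2$ satisfies
$$R_n(T)^2\ge\frac{\sigma_1^2\sigma_2^2}{v_1v_2}\ge\frac1{\pi^2(n+2)^2v_1v_2}\sim\frac n{24}.$$

For the upper bound, let $v(\theta)$ be the locally best variance for $\theta_2$. The lower bound in (5), together with (8), gives
$$v(\theta)\ge\theta_2^2v_2+\tau^2v_1\qquad\text{and}\qquad v(\theta)\ge\frac{2\theta_2\tau}{\pi(n+2)}.$$
Expand the upper bound in (5). Applying the first inequality to its squared terms and the second to its cross term, we obtain
$$R_n(T)\le\max\Big\{\frac{\sigma_2^2}{v_2},\frac{\sigma_3^2}{v_1}\Big\}+\pi(n+2)\sigma_2\sigma_3.\tag{17}$$

For $T_\gamma$, the last term tends to one by (9). The two ratios in the maximum are asymptotic to $\gamma/(4\pi)$ and $\pi n/(6\gamma)$. Both of these equal $\sqrt{n/24}$ when $\gamma=\pi\sqrt{2n/3}$.

For $\hat\theta_2$, Lemma 5 and (17) give
$$\sigma_3^2/v_3\le R_n(\hat\theta_2)\le\sigma_3^2/v_1+O(1).$$
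Both sides are asymptotic to $\pi^2Kn/6$. ∎

### Proof of Theorem 3

*Lower bounds.* Take $\lambda=b_1$, so that $\lambda^\top\theta=E_\theta X_{(1)}$. The estimator $X_{(1)}$ shows that $v_3\le n^{-2}$. The least squares estimator of this quantity is
$$b_1^\top\hat\theta=\hat\theta_0+\frac{\hat\theta_1}{n+1}-H_n\hat\theta_2+\frac{\hat\theta_3}n.$$
By Lemma 5, its variance is $O(L^2/n)$ at $e_2$ and is asymptotic to $KL^2/n$ at $e_3$. Hence $v_2=O(L^2/n)$, and $R_n(\hat\theta)$ is at least of order $nL^2$.

Any linear unbiased estimator of $b_1^\top\theta$ has the form
$$T=X_{(1)}+\sum a_iD_i=X_{(n)}+\sum(a_i-1)D_i,\qquad\text{with }\sum a_i/i=0.$$
Rényi's representation gives $\sigma_3^2\ge n^{-2}\sum a_i^2$ and $\sigma_2^2\ge\sum(a_i-1)^2/i^2$. By the Cauchy–Schwarz inequality, for $k<n$,
$$H_k=\sum_{i\le k}\frac{1-a_i}i-\sum_{i>k}\frac{a_i}i\le\sqrt k\,\sigma_2+\frac{n\sigma_3}{\sqrt k}.$$
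Take $k=\lceil\sqrt n/L\rceil$ and use $\sigma_j^2\le R_n(T)v_j$. The left side is asymptotic to $L/2$, and the right side is $O\{n^{-1/4}(LR_n(T))^{1/2}\}$. Thus $R_n(T)$ is at least of order $\sqrt nL$, uniformly in $T$.

*Locally best covariance matrices.* For the upper bounds we use the basis
$$g_1(u)=-\frac{\log u}L,\quad g_2(u)=1-u-g_1(u),\quad g_3(u)=g_1(1-u),\quad g_4(u)=g_2(1-u).$$
The coordinates of $Q_\theta$ in this basis are
$$\xi=(\theta_0-L\theta_2,\ \ \theta_0,\ \ \theta_0+\theta_1+L\theta_3,\ \ \theta_0+\theta_1).$$
In these coordinates, the diagonal entry of $V_n(e_j)^{-1}$ belonging to a basis function $g$ is $m^\top\Sigma_{e_j}^{-1}m$, where $m_i=Eg(U_{(i)})$. The inverse of $\Sigma_{e_1}$ is tridiagonal, and Rényi's representation diagonalises $\Sigma_{e_3}$. Explicitly,
$$m^\top\Sigma_{e_1}^{-1}m=(n+1)(n+2)\Big\{m_1^2+\sum_{i<n}(m_{i+1}-m_i)^2+m_n^2\Big\},$$
$$m^\top\Sigma_{e_3}^{-1}m=n^2m_1^2+\sum_{i<n}(n-i)^2(m_{i+1}-m_i)^2.$$

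For $g_1$, we have $m_1=O(1)$, $m_n=1/(nL)$ and increments $-1/(iL)$. For $g_2$, we have $m_1=O(1/L)$, $m_n=O(1/n)$ and increments $1/(iL)-1/(n+1)$. For $g_3$ and $g_4$ these vectors are reversed. The case of $e_2$ follows from that of $e_3$ by reflection.

A positive semidefinite $4\times4$ matrix is at most four times its diagonal part. Substituting and inverting therefore gives $V_n(e_j)\succeq c\Delta_j$ in the coordinates $\xi$, for an absolute constant $c>0$, where
$$\Delta_1=\operatorname{diag}\Big(\frac1{n^2},\frac{L^2}{n^2},\frac1{n^2},\frac{L^2}{n^2}\Big),$$
$$\Delta_2=\operatorname{diag}\Big(\frac{L^2}n,\frac1n,\frac1{n^2},\frac{L^2}{n^2}\Big),\qquad\Delta_3=\operatorname{diag}\Big(\frac1{n^2},\frac{L^2}{n^2},\frac{L^2}n,\frac1n\Big).$$

*Upper bound for least squares.* By Lemma 5, the least squares estimator of $\xi$ has covariance matrix $O(L^2/n)$ at each $e_j$. Since $\Delta_j\succeq n^{-2}I$, inequality (6) gives $R_n(\hat\theta)=O(nL^2)$.

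*An estimator with the optimal order.* Let $k_1=\lceil\sqrt n/L\rceil$ and $k_2=\lceil\sqrt nL\rceil$. For $k\in\{k_1,k_2\}$, the statistic
$$M_k=X_{(k)}-b_{k1}\hat\theta_1-b_{k2}T_{n/k}-b_{k3}\hat\theta_3$$
is unbiased for $\theta_0$. Define
$$\tilde\xi_1=M_{k_1}-LT_{n/k_1},\qquad\tilde\xi_2=M_{k_2}.$$

By Rényi's representation and (9), both $X_{(k)}$ and $T_{n/k}$ have $\sigma_2^2=O(1/k)$ and $\sigma_3^2=O(k/n^2)$. Moreover, $b_{k2}=O(L)$, while $b_{k1}$ and $b_{k3}$ are $O(k/n)$. The least squares terms thus have variance $O(k^2/n^3)$. Consequently $\tilde\xi_l$, for $l=1,2$, has
$$\sigma_2^2=O(L^2/k_l),\qquad\sigma_1^2\le\sigma_3^2=O(L^2k_l/n^2).$$

Define $\tilde\xi_3$ and $\tilde\xi_4$ by applying $\tilde\xi_1$ and $\tilde\xi_2$ to the sample $-X_1,\dots,-X_n$ and changing sign. They are unbiased for $\xi_3$ and $\xi_4$, and they satisfy the same bounds with $e_2$ and $e_3$ interchanged.

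With the chosen $k_1$ and $k_2$, the variance of each $\tilde\xi_l$ at $e_j$ is $O(\sqrt nL)$ times the $l$-th diagonal entry of $\Delta_j$. Bounding the covariance matrix by four times its diagonal part, we obtain
$$\operatorname{Var}_{e_j}\tilde\xi\preceq O(\sqrt nL)\,V_n(e_j),\qquad j=1,2,3.$$
The ratio $R_n$ does not depend on the choice of linear coordinates, so (6) completes the proof. ∎
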